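\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\miss}{miss}

\title{The Cost of Stability in Directed Information Networks:\\ Hubs, Equality and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the directed information network model of Celis and Mousavifar, each of $n$ agents pays $c$ for every edge she builds and gains one unit for every agent she reaches within $k$ steps. A planner would connect the agents through a hub, but a selfish hub may refuse to pay for her edges. We ask how much welfare this costs.

For every fixed $k\ge3$ and all $1\le c\le n-1$, we prove that the price of stability, measured by lost welfare, is
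\[
\Theta\bigl(\min\{c^{1/(k-2)},\ n^{1/k},\ n/c\}\bigr).
\]
We also determine the order of the largest inequality between agents in a stable network. Hubs stop being useful when $c$ passes the order $n^{1-2/k}$, but they survive in equilibrium up to the order $n^{1-1/(k-1)}$. If agents can only add or delete one edge at a time, the price of stability is instead $\Theta(\min\{1+c^{k-1}/n^{k-2},\,n/c\})$, which can be smaller by a factor of order $n^{1/k}$. Along the way we find exactly when Kautz networks are stable, and we construct symmetric stable networks for all large $n$ and all costs up to $(1-o(1))n^{1-1/k}$. This answers two questions of Celis and Mousavifar.
\end{abstract}

\section{Introduction}

The cheapest way to keep a large population within a few steps of one another is to route everything through a hub. When edges are directed and paid for by their tails, the hub bears a large share of the cost. She can always give up this role and copy the edges of an ordinary participant. It is therefore unclear whether selfish agents can enjoy the savings that hubs provide.

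We study this issue in the directed setting of the model of Celis and Mousavifar \cite{CM}, which has three parameters:
\begin{enumerate}
\item the number $n$ of agents,
\item the \emph{cost} $c$ of building an edge, and
\item the \emph{distance} $k$ within which reaching another agent is worth one unit.
\end{enumerate}
Two families of stable networks are given in \cite{CM}. Flower networks have a hub and few edges, and are shown to be stable for $c$ up to about $k/2$. Kautz networks are symmetric and have about $n^{1/k}$ edges per agent, and are shown to be stable for $c\le 1$. Thus, for fixed $k$, these results concern only bounded costs. Our question is the following.
\begin{quote}
\emph{As edges become more expensive, how long can a stable network keep a hub, and how much does the hub save?}
\end{quote}

We answer it, up to factors depending only on $k$, for every fixed $k\ge3$ and all $1\le c\le n-1$. Call the amount by which an agent's utility falls short of $n-1$ her \emph{loss}. The optimal average loss lies between $c$ and $2c$. Let $c\Lambda$ be the least average loss of a stable network (a pure Nash equilibrium), so that $\Lambda$ is within a factor of two of the price of stability for losses. Let $I$ be the largest ratio between the losses of two agents in one stable network. Define $\Lambda_e$ like $\Lambda$, but for fixed points of the edge dynamics of \cite{CM}. The orders of these quantities are as follows.
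\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
range of $c$ & $\Lambda$ (Theorem~\ref{thm:main}) & $I$ (Theorem~\ref{thm:ineq}) & $\Lambda_e$ (Theorem~\ref{thm:edge})\\ \hline
$1\le c\le n^{1-2/k}$ & $c^{1/(k-2)}$ & $n/c^{(k-1)/(k-2)}$ & $1$\\
$n^{1-2/k}\le c\le n^{1-1/(k-1)}$ & $n^{1/k}$ & $n/c^{(k-1)/(k-2)}$ & $1$\\
$n^{1-1/(k-1)}\le c\le n^{1-1/k}$ & $n^{1/k}$ & $1$ & $c^{k-1}/n^{k-2}$\\
$n^{1-1/k}\le c\le n-1$ & $n/c$ & $1$ & $n/c$
\end{tabular}
\end{center}
In the first range a hub reduces the average loss. In the second, stable networks with a hub still exist, but they are no better in order of magnitude than symmetric ones. In the third, all agents in any stable network have comparable losses. In the fourth, no stable network improves on the empty one by more than a constant factor. When $c\to\infty$ we also obtain the leading constants of $\Lambda$ and $I$, except in the windows $c=\Theta(n^{1-2/k})$ and $c=\Theta(n^{1-1/(k-1)})$ respectively. Both constants equal $1$.

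In Section~\ref{sec:networks} we construct the stable networks that attain these bounds. In particular, the Kautz network of out-degree $d\ge2$ and diameter $k\ge2$ is stable if and only if $c\le d^{k-1}$, and a variant gives symmetric stable networks of every large order. The stability of Kautz networks for $c>1$, and the existence of symmetric stable networks for nontrivial parameters, were left open in \cite{CM}. Section~\ref{sec:imitation} proves an inequality that limits every stable network, and Section~\ref{sec:eff} combines it with the constructions.

Section~\ref{sec:edge} treats the fixed points of the edge dynamics. A proposition in \cite[Section 2.4]{CM}, stated there without proof, identifies these with the stable networks. The second row of the table shows that the proposition is false for every fixed $k\ge3$, so we analyze the two notions separately. All our proofs are self-contained. Three routine lemmas are proved in the appendix.

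\section{The Model \& Key Definitions}

\subsection{Preliminaries and Notation}

Let $V$ be a set of $n\ge2$ agents. A strategy of $v$ is a set $S_v\subseteq V\setminus\{v\}$. The strategies define a directed network $G$ with an edge $vw$ for each $w\in S_v$. We write $\deg(v)=|S_v|$, and $\dist$ for directed distance. Agent $v$ \emph{reaches} the agents in
\[
R(v)=\{w\ne v:\dist(v,w)\le k\},
\]
and \emph{misses} the remaining $\miss(v)=n-1-|R(v)|$ other agents. Her utility is $U(v)=|R(v)|-c\deg(v)$. This is the model of \cite{CM} with listening cost zero. Throughout, $c>0$ and $k\ge2$ is finite.

Let $M_j(x)=1+x+\dots+x^j$ and $M_{-1}(x)=0$. For $j\ge0$ we have $M_j(x)\le(x+1)^j$ when $x\ge0$, and $M_j(x)\le 2x^j$ when $x\ge2$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $k$.

\subsection{Stability, Loss and Inequality}

\begin{defn}[Stability]
A network is \emph{stable} if no agent can strictly increase her utility by changing her strategy. It is \emph{edge-stable} if no agent can do so by adding one edge or by deleting one edge.
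\end{defn}

The edge-stable networks are exactly the fixed points of the edge dynamics of \cite{CM}.

\begin{defn}[Loss]
The \emph{loss} of $v$ is $L(v)=n-1-U(v)=c\deg(v)+\miss(v)$, and $L(G)$ is the average loss in $G$. For $1\le c\le n-1$ let
\[
\Lambda=\min_{G\text{ stable}}\frac{L(G)}c,\qquad
\Lambda_e=\min_{G\text{ edge-stable}}\frac{L(G)}c,\qquad
I=\max_{G\text{ stable}}\ \max_{u,v}\frac{L(u)}{L(v)}.
\]
\end{defn}

The social welfare is $n(n-1-L(G))$, so the efficient networks are those of least average loss.

Suppose $1\le c\le n-1$. Every agent either builds an edge or misses everyone, so her loss is at least $c$. The star with edges in both directions has average loss below $2c$. In a stable network every loss is at most $n-1$, since an agent can delete all her edges. Finally, the empty network is stable. We use these facts without further comment.

\begin{lem}\label{lem:check}
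If $u$ switches to a strategy $S$, then every agent she reaches is, in the original network, within distance $k-1$ of a member of $S$. A network of diameter at most $k$ is stable if every switch by an agent $u$ to a strategy $S$ with $|S|<\deg(u)$ makes her miss at least $c(\deg(u)-|S|)$ agents.
\end{lem}

\begin{proof}
A shortest path from $u$ does not return to $u$, so all its edges except the first belong to the original network. If the diameter is at most $k$, nobody misses anyone, so an improving switch must use fewer edges.
\end{proof}

\subsection{Merging Twins}

To obtain networks with exactly $n$ agents we use a form of the partial line digraph technique of Fiol and Llad\'o \cite{FL}.

\begin{defn}[Twins]
Two vertices are \emph{twins} if they have the same out-neighbors and no common in-neighbor. Given a partition of $V$ into classes $[x]$ of pairwise twins, the \emph{merged network} has the classes as vertices, and an edge $[x][y]$ whenever $y\in S_x$.
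\end{defn}

We say that $x$ \emph{needs} the edge $xy$ for $z$ if $x$ reaches $z$ in $G$ but not in $G-xy$.

\begin{lem}\label{lem:twins}
Merging creates no loops and preserves out-degrees. The map $w\mapsto[w]$ gives a bijection between walks starting at $x$ and walks starting at $[x]$. In particular, the diameter does not increase. If $z$ is alone in its class, then $\dist([x],[z])=\dist(x,z)$, and if in addition $x$ needs $xy$ for $z$, then $[x]$ needs $[x][y]$ for $[z]$.
\end{lem}

\section{Two Families of Stable Networks}\label{sec:networks}

\subsection{Symmetric Networks}

Let $d\ge2$. The vertices of the Kautz network $K=K(d,k)$ \cite{Kautz} are the $(d+1)d^{k-1}$ \emph{words} $x_1\dots x_k$ over $\mathbb Z_{d+1}$ in which consecutive letters differ. The word $x$ has an edge to $x_2\dots x_ky$ for each of the $d$ letters $y\ne x_k$. There is a walk from $x$ to $z$ of length $k-1$ if $z_1=x_k$, and one of length $k$ otherwise.

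Fix $1\le t\le d$. Call $x$ \emph{marked} if $x_k-x_{k-1}\in\{1,\dots,t\}$ modulo $d+1$. There are $t(d+1)d^{k-2}$ marked words, and every word has exactly $t$ marked out-neighbors. The marked words will certify stability, and the unmarked ones will be used to adjust the number of agents.

Words that agree in their last $k-1$ letters are twins, and they form $(d+1)d^{k-2}$ groups. A \emph{$(d,t)$-core} is a network obtained from $K$ by merging some unmarked words within these groups. Merging two classes at a time shows that there is a $(d,t)$-core of every order $N$ with
\begin{equation}\label{eq:orders}
(t+1)(d+1)d^{k-2}\le N\le(d+1)d^{k-1}.
\end{equation}

\begin{lem}\label{lem:count}
Let $\gamma=td^{k-2}+t-d$ and $0\le j\le d-1$. For any $j$ words of $K$, at least $(d-j)\gamma+1$ marked words are at distance at least $k$ from each of them.
\end{lem}

\begin{cor}\label{cor:core}
Every $(d,t)$-core has out-degree $d$ and diameter at most $k$, and is stable for $c\le\gamma$.
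\end{cor}

\begin{proof}
The degree and diameter follow from Lemma~\ref{lem:twins}. By Lemmas~\ref{lem:check}, \ref{lem:twins} and~\ref{lem:count}, an agent who switches to $j<d$ edges misses at least $(d-j)\gamma$ marked words other than herself.
\end{proof}

\begin{thm}\label{thm:kautz}
For $d,k\ge2$, the network $K(d,k)$ is stable if and only if $c\le d^{k-1}$.
\end{thm}

\begin{proof}
Sufficiency is Corollary~\ref{cor:core} with $t=d$.

For necessity, let $u$ be a word that alternates between $0$ and $1$, and delete her edge to the other such word. For each $1\le j\le k$ she still reaches the $(d-1)d^{j-1}$ words
\[
u_{j+1}\dots u_k\,y\,z_1\dots z_{j-1}\qquad\text{with } y\notin\{0,1\}.
\]
Indeed, every later word on the corresponding walk contains $y$, so the walk does not return to $u$. Different values of $j$ give different words, because the first letter outside $\{0,1\}$ is in position $k-j+1$. Thus $u$ reaches at least $d^k-1$ agents and misses at most $d^{k-1}$. The deletion is profitable if $c>d^{k-1}$.
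\end{proof}

For example, the Kautz network on $24$ vertices pictured in \cite{CM} is stable exactly when $c\le8$.

\begin{thm}\label{thm:sym}
For every $k\ge2$ there is a constant $C$ with the following property. If $n\ge C$ and $c\le n^{1-1/k}-Cn^{1-2/k}$, then there is a stable network on $n$ agents with diameter at most $k$ in which all agents have the same out-degree $d<n^{1/k}+1$. In particular, all agents have the same utility.
\end{thm}

\begin{proof}
Let $d$ be least with $(d+1)d^{k-1}\ge n$. Then $|d-n^{1/k}|<1$. Put $t=d-k-1$, which is positive for large $n$. By minimality and Bernoulli's inequality,
\[
n>d(d-1)^{k-1}\ge d(d-k+1)d^{k-2}\ge(d-k)(d+1)d^{k-2}.
\]
By \eqref{eq:orders} there is a $(d,t)$-core of order $n$. Corollary~\ref{cor:core} applies with
\[
\gamma=(d-k-1)d^{k-2}-(k+1)\ge n^{1-1/k}-O(n^{1-2/k}).\qedhere
\]
\end{proof}

\begin{rem}
A degree count shows that this range of costs is best possible up to the value of $C$. In a nonempty stable network, an agent of maximum out-degree $\Delta$ has nonnegative utility. Hence $c\le n/\Delta$ and $c\le M_{k-1}(\Delta)$, which together give $c\le(n^{1/k}+1)^{k-1}$.
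\end{rem}

\subsection{Networks with a Hub}

The center of a flower keeps a petal only if it is worth at least $c$ to her. When $c$ is much larger than $k$, this calls for petals that branch. The difficulty is that an agent inside a petal has no reason to pay for the branching if the center already gives her access to everyone. We supply a reason by placing a core at distance exactly $k$ from the center. The center then reaches the core, but nobody reaches it through her.

Let $k\ge3$, $d\ge4$ and $q\ge d+2$. The \emph{cored flower} consists of a $(d,2)$-core, a \emph{center} $h$, and $q$ \emph{petals}.
\begin{itemize}
\item Each petal is a complete $d$-ary tree of depth $k-2$, directed away from its root.
\item Each petal vertex carries a word of $K$. The children of a vertex carrying $x$ carry the $d$ out-neighbors of $x$. The words at the roots are chosen so that each of the $d+1$ letters is the last letter of one of them.
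\item A petal leaf carrying $x$ has edges to the $d$ core vertices that contain the out-neighbors of $x$.
\item The center has an edge to every root, and every other agent has an edge to the center.
\end{itemize}
Let each core vertex carry any word of its class. Then walks that avoid $h$ and start at a vertex carrying $x$ correspond bijectively to walks in $K$ from $x$. If such a walk ends in the core, it ends at the class of the final word. It always ends in the core if its length is at least $k-1$.

\begin{thm}\label{thm:hub}
Let $k\ge3$, $d\ge4$, $c\le d^{k-2}$ and $n\ge9d^{k-1}$. There is a cored flower on $n$ agents that is stable and has diameter at most $k$. Every agent other than the center has out-degree $d+1$, and the center has out-degree $q$, where
\[
\frac{n-6d^{k-1}}{M_{k-2}(d)}\le q\le\frac n{M_{k-2}(d)}.
\]
\end{thm}

\begin{proof}
\emph{Order.} A petal has $M=M_{k-2}(d)\le2d^{k-2}$ vertices. Choose $N\equiv n-1\pmod M$ with $3(d+1)d^{k-2}\le N\le4(d+1)d^{k-2}$. By \eqref{eq:orders} there is a $(d,2)$-core of order $N$. Put $q=(n-1-N)/M$. Since $N\le5d^{k-1}$, the stated bounds on $q$ hold, and $q\ge3d/2\ge d+2$.

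\emph{Diameter.} The center is within distance $k-1$ of all petal vertices, so everyone reaches the center and all petals. An agent other than $h$ reaches any core vertex by following a walk of $K$ of length $k-1$ or $k$. The center reaches $[z]$ in $k$ steps through a root whose word ends in $z_1$. Note also that every petal leaf is at distance exactly $k-1$ from $h$, and every core vertex is at distance exactly $k$ from $h$.

\emph{The center.} We apply Lemma~\ref{lem:check}. Only the center has edges that enter a petal from outside. If she switches to $j<q$ edges, she therefore misses at least $q-j$ whole petals, each of size at least $c$.

\emph{The other agents.} Suppose $u\ne h$ switches to a strategy $S$ with $|S|=j\le d$. We must show that she misses at least $c(d+1-j)$ agents.

First let $h\in S$. A path of length at most $k-1$ that ends in the core avoids $h$. So every marked word that $u$ reaches in the core is within distance $k-1$, in $K$, of one of the words carried by the $j-1$ members of $S\setminus\{h\}$. By Lemma~\ref{lem:count} she misses at least $(d+1-j)\gamma$ agents, where
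\[
\gamma=2d^{k-2}+2-d\ge d^{k-2}\ge c.
\]

Now let $h\notin S$. At least $q-j-1\ge d+1-j$ petals contain neither $u$ nor a member of $S$. A path from $S$ to a leaf of such a petal passes through $h$, and so has length at least $k$. Hence $u$ misses all $d^{k-2}\ge c$ leaves of each of these petals.
\end{proof}

\section{The Limits of Hubs}\label{sec:imitation}

We now show that the relation $c\approx d^{k-2}$ in Theorem~\ref{thm:hub} cannot be improved. The only deviation we use is that of copying the best-off agent $v$. An agent $x$ who does so gives up only the agents that $v$ reaches through $x$. We bound their number by working backwards from the last layer of a breadth-first search from $v$.

\begin{thm}\label{thm:imit}
Let $k\ge2$ and $c>0$, and let $\lambda$ be the least loss of an agent in a stable network. Put
\[
D=1+\frac\lambda c,\qquad\theta=\frac{M_{k-2}(D)}c.
\]
\begin{enumerate}
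\item[(a)] If $\theta<1$, then every agent has loss at most $(\lambda+1)/(1-\theta)$.
\item[(b)] If $\lambda<n-1$, then
\begin{equation}\label{eq:key}
\frac{D^k}n+\frac{M_{k-2}(D)}c\ge1.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $\theta<1$, as otherwise there is nothing to prove. Let $L(v)=\lambda$. For $x\ne v$, let $X(x)$ be the set of $w\in R(v)$ such that every path of length at most $k$ from $v$ to $w$ contains $x$. This set contains $x$ if $x\in R(v)$, and is empty otherwise.

If $x$ switches to $S_v\setminus\{x\}$, she reaches every $w\in R(v)\setminus X(x)$. To see this, take a path of length at most $k$ from $v$ to $w$ that avoids $x$, and replace its first vertex by $x$. Stability therefore gives
\begin{equation}\label{eq:copy}
L(x)\le\lambda+|X(x)|.
\end{equation}

For $1\le j\le k$ let $V_j$ be the set of agents at distance $j$ from $v$. For $x\in V_j$, let $Y(x)$ be the set of $w\in R(v)$ such that some shortest path from $v$ to $w$ contains $x$. Then $X(x)\subseteq Y(x)$. After $x$, such a path visits $V_{j+1},V_{j+2},\dots$ in order. Hence, if all agents in $V_{j+1}\cup\dots\cup V_k$ have out-degree at most $D$, then
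\begin{equation}\label{eq:Y}
|Y(x)|\le1+\deg(x)\,M_{k-1-j}(D).
\end{equation}

We claim that all agents in $V_2\cup\dots\cup V_k$ have out-degree at most $D$, and argue by downward induction on $j$. Let $x\in V_j$ with $j\ge2$, and assume the claim for the later layers (there are none if $j=k$). By \eqref{eq:copy} and \eqref{eq:Y},
\[
c\deg(x)\le\lambda+1+\deg(x)\,M_{k-3}(D).
\]
Since $c>M_{k-2}(D)=1+DM_{k-3}(D)$, we obtain
\[
\deg(x)\bigl(c-M_{k-3}(D)\bigr)\le\lambda+1=cD-c+1<D\bigl(c-M_{k-3}(D)\bigr).
\]
The factor $c-M_{k-3}(D)$ is positive, so the claim follows.

Thus \eqref{eq:Y} holds for every $x\in R(v)$, including $x\in V_1$. It gives
\[
|Y(x)|\le1+\theta c\deg(x)\le1+\theta L(x).
\]
By \eqref{eq:copy} we get $L(x)\le\lambda+1+\theta L(x)$ for $x\in R(v)$, and all other agents have loss at most $\lambda$. This proves (a).

For (b), note that $\theta\lambda=(D-1)M_{k-2}(D)=D^{k-1}-1$. By (a), every $x\in V_1$ satisfies
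\[
|Y(x)|\le1+\frac{\theta(\lambda+1)}{1-\theta}=\frac{D^{k-1}}{1-\theta}.
\]
These sets cover $R(v)$, and $\lambda=\miss(v)+c\deg(v)$. Therefore
\[
n-1\le\miss(v)+\deg(v)\frac{D^{k-1}}{1-\theta}\le\lambda\max\Bigl\{1,\frac{D^{k-1}}{c(1-\theta)}\Bigr\}.
\]
If $\lambda<n-1$, the maximum must be its second term. Then $(n-1)(1-\theta)\le(D-1)D^{k-1}\le D^k-1$, and so $n(1-\theta)\le D^k$.
\end{proof}

Inequality \eqref{eq:key} is a Moore bound for stable networks. Its first term is the usual count for a network whose out-degrees are all about $D$. Its second term bounds the help that hubs can give.

\section{Efficiency and Equality of Stable Networks}\label{sec:eff}

\begin{thm}\label{thm:main}
Fix $k\ge3$, and let $\mu=\min\{c^{1/(k-2)},\,n^{1/k},\,n/c\}$. Then $\Lambda=\Theta(\mu)$ uniformly for $1\le c\le n-1$. Moreover, if $c\to\infty$ and $c/n^{1-2/k}$ tends to $0$ or to $\infty$, then $\Lambda=(1+o(1))\mu$.
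\end{thm}

\begin{proof}
\emph{Upper bounds.} Both $\Lambda$ and $\mu$ lie in $[1,n]$, so we may assume that $n$ is large. There are three cases.
\begin{itemize}
\item If $c\le n^{1-2/k}$, then $\mu=c^{1/(k-2)}$. Take $d=\max\{4,\lceil\mu\rceil\}$. As $d\le n^{1/k}+4$, we have $9d^{k-1}\le n$. Theorem~\ref{thm:hub} gives $\Lambda\le d+2\le\mu+6$.
\item If $n^{1-2/k}<c\le n^{1-1/k}-Cn^{1-2/k}$, then $\mu=n^{1/k}$. Theorem~\ref{thm:sym} gives $\Lambda\le\mu+1$.
\item For larger $c$, the empty network gives $\Lambda\le n/c\le(1+O(n^{-1/k}))\mu$.
\end{itemize}
So $\Lambda=O(\mu)$, and $\Lambda\le(1+o(1))\mu$ when $c\to\infty$.

\emph{Lower bounds.} Take a stable network attaining $\Lambda$, with $\lambda$ and $D$ as in Theorem~\ref{thm:imit}. Then $\Lambda\ge\lambda/c$. If $\lambda=n-1$, then $\Lambda\ge\mu/2$. Otherwise one of the terms in \eqref{eq:key} is at least $1/2$. Since $D\ge2$, this gives
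\[
D\ge(n/2)^{1/k}\quad\text{or}\quad D\ge(c/4)^{1/(k-2)}.
\]
As $\lambda/c\ge D/2$, we conclude that $\Lambda=\Omega(\mu)$.

For the sharp bound, suppose that $\lambda/c\le(1-\varepsilon)\mu$ along a subsequence, for some fixed $\varepsilon\in(0,1)$. Eventually $\lambda<n-1$ and
\[
D+1\le(1-\varepsilon/2)\min\{c^{1/(k-2)},n^{1/k}\}.
\]
Since $M_{k-2}(D)\le(D+1)^{k-2}$, each term on the left of \eqref{eq:key} is at most $1-\varepsilon/2$. By hypothesis $c^{1/(k-2)}/n^{1/k}$ tends to $0$ or to $\infty$, so one of the two terms tends to $0$. This contradicts \eqref{eq:key}.
\end{proof}

The sharp constant also determines the limiting ratio of welfares, which is the measure used in \cite{CM}.

\begin{cor}
Fix $k\ge3$ and $\alpha>0$, and let $c=\alpha n^{1-1/k}$. As $n\to\infty$, the ratio of the best stable welfare to the optimal welfare tends to $\max\{0,1-\alpha\}$.
\end{cor}

\begin{proof}
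The optimal average loss is at most $2c=o(n)$, while $c\Lambda=(\min\{\alpha,1\}+o(1))n$.
\end{proof}

By Theorems~\ref{thm:sym} and~\ref{thm:main}, once $c/n^{1-2/k}\to\infty$ a symmetric network (a core or the empty network) has asymptotically the least loss among stable networks. Very unequal stable networks nevertheless persist up to a higher power of $n$.

\begin{thm}\label{thm:ineq}
Fix $k\ge3$, and let $\nu=n/c^{(k-1)/(k-2)}$. Then $I=\Theta(1+\nu)$ uniformly for $1\le c\le n-1$. Moreover, if $c\to\infty$, then $I=(1+o(1))\nu$ when $\nu\to\infty$, and $I=1+o(1)$ when $\nu\to0$.
\end{thm}

\begin{proof}
\emph{Upper bounds.} Consider a stable network, and let $\rho$ be the ratio of its largest loss to its least loss $\lambda$. Fix $\varepsilon\in(0,1)$. If $\theta\le1-\varepsilon$, then Theorem~\ref{thm:imit}(a) gives $\rho\le2/\varepsilon$. Otherwise $(D+1)^{k-2}\ge(1-\varepsilon)c$, and so
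\[
\rho\le\frac n\lambda\le\frac{n}{c\,\max\{1,\ ((1-\varepsilon)c)^{1/(k-2)}-2\}}.
\]
Taking $\varepsilon=1/2$ gives $I=O(1+\nu)$. Taking $\varepsilon$ arbitrarily small gives $I\le(1+o(1))\nu$ when $c,\nu\to\infty$.

Since $\lambda\le n$, we always have $\theta\le(\nu+2c^{-1/(k-2)})^{k-2}$. If $c\to\infty$ and $\nu\to0$, then $\theta\to0$ uniformly over stable networks. Hence $\rho\le(1+1/c)/(1-\theta)=1+o(1)$.

\emph{Lower bounds.} Clearly $I\ge1$. Let $d=\max\{4,\lceil c^{1/(k-2)}\rceil\}\le4c^{1/(k-2)}$. If $\nu\ge9\cdot4^{k-1}$, then Theorem~\ref{thm:hub} applies and gives
\[
I\ge\frac q{d+1}\ge\frac{n-6d^{k-1}}{(d+1)M_{k-2}(d)}.
\]
This is $\Omega(\nu)$, and it is $(1-o(1))\nu$ when $c,\nu\to\infty$.
\end{proof}

\begin{rem}
For $k=2$ the transition is abrupt. At $c=1$ the two-way star is stable, so $\Lambda<2$. For any fixed $c>1$ and $n\to\infty$, Theorem~\ref{thm:imit}(b) gives $\lambda=n-1$ or $D^2\ge(1-1/c)n$. Together with Theorem~\ref{thm:sym}, this shows that $\Lambda=\Theta(\sqrt n)$, with constants depending on $c$.
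\end{rem}

\section{Fixed Points of the Edge Dynamics}\label{sec:edge}

The deviation in Section~\ref{sec:imitation} replaces many edges at once. We now show that if agents can only add or delete single edges, then a simple bound on the maximum degree is the only obstacle to efficiency.

A network of diameter at most $k$ is edge-stable exactly when every edge is needed by its tail for at least $c$ agents. We construct a sparse network $H(a,b)$ in which every edge is needed for many agents. Let $k\ge3$ and $2\le a<b$.

Let $\sigma$ and $\tau$ be distinct transpositions in the symmetric group $\mathfrak S_3$, and let $\omega=\sigma\tau\sigma$. We use only that $\sigma^2=\tau^2=1$, and that $m,m\sigma,m\tau,m\sigma\tau,m\tau\sigma,m\omega$ are distinct for each $m\in\mathfrak S_3$. There are three kinds of vertices.
\begin{itemize}
\item The \emph{cells} are the triples $(m,g,i)$ with $m\in\mathfrak S_3$, $1\le g\le a$ and $1\le i\le b$. They form six \emph{arrays}, one for each $m$, with \emph{rows} $(m,g,*)$ of size $b$ and \emph{columns} $(m,*,i)$ of size $a$.
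\item Each cell is the root of its own complete $b$-ary tree of depth $k-2$, whose other vertices are called \emph{descendants}. The children of a cell in array $m$, or of a descendant of type $(m,i)$, have the \emph{types} $(m\omega,1),\dots,(m\omega,b)$.
\item Each row $(m,g,*)$ has a \emph{porter} $p(m,g)$.
\end{itemize}
The number of vertices is $T(a,b)=6aM_{k-1}(b)$.

The \emph{primary} edges are the tree edges, directed away from the roots, together with the following.
\begin{itemize}
\item The cell $(m,g,i)$ has edges to all of row $(m\sigma,g,*)$ and all of column $(m\tau,*,i)$.
\item A descendant of type $(m,i)$ has edges to all of column $(m,*,i)$.
\item The porter $p(m,g)$ has edges to all of row $(m,g,*)$.
\end{itemize}
Say that an edge $xy$ \emph{covers} the cells in $\{y\}\cup S_y$. For every row that is not completely covered by her primary edges, a vertex also has a \emph{secondary} edge to the porter of that row. A porter covers her own row, so there are no loops. Secondary edges end at porters, so adding them does not change which cells an edge covers.

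\begin{lem}\label{lem:H}
The network $H(a,b)$ has diameter at most $k$ and at most $8a\,T(a,b)$ edges. For every edge $xy$, there are at least $a-1$ trees such that $x$ needs $xy$ for all of their leaves.
\end{lem}

\begin{proof}
Every vertex is within distance $2$ of every cell, and hence within distance $k$ of every descendant. The table lists the cells covered by each primary edge $xy$, and \emph{assigns} some of them to that edge.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll|ll}
$x$ & $y$ & assigned cells & other covered cells\\ \hline
cell $(m,g,i)$ & $(m\sigma,g,j)$ & $(m\sigma\tau,*,j)$ & $y$ and $(m,g,*)$\\
 & $(m\tau,f,i)$ & $(m\tau\sigma,f,*)$ & $y$ and $(m,*,i)$\\
 & child of type $(m\omega,j)$ & $(m\omega,*,j)$ & none\\ \hline
descendant of type $(m,i)$ & $(m,f,i)$ & $(m\sigma,f,*)$ & $y$ and $(m\tau,*,i)$\\
 & child of type $(m\omega,j)$ & $(m\omega,*,j)$ & none\\ \hline
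porter $p(m,g)$ & $(m,g,j)$ & $(m\tau,*,j)$ & $y$ and $(m\sigma,g,*)$
\end{tabular}
\end{center}
Here $1\le f\le a$ and $1\le j\le b$, and leaves have no children.

Fix $x$. Her assigned sets are pairwise disjoint, and their union is a union of whole arrays. Her other covered cells lie outside those arrays. In each remaining array they form the empty set, a row, a column, or the union of one row and one column. So a row that her primary edges do not cover completely has at least $b-1\ge a$ uncovered cells. Assign these cells to the secondary edge for that row, which covers nothing outside the row. Now every edge out of $x$ has at least $a$ assigned cells, and none of them is covered by another edge out of $x$.

Let $z$ be assigned to $xy$, and suppose that the tree of $z$ does not contain $x$. This excludes at most one $z$. After $xy$ is deleted, the distance from $x$ to $z$ is at least $3$. The tree can be entered only at $z$, so all its leaves are then at distance at least $k+1$ from $x$. This proves the last claim.

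By the table, the primary edges of a cell $(m,g',i)$ with $g'\ne g$ do not cover all of row $(m,g,*)$. That cell therefore has an edge to $p(m,g)$. Hence every vertex is within distance $3\le k$ of every porter, and the diameter is at most $k$.

Finally, there are fewer than $T(a,b)$ tree edges, and there are $6a(b^2+b)\le T(a,b)$ edges from cells and porters to rows. Apart from these, each vertex has at most $a$ edges to a column and at most $6a$ secondary edges. The total is at most $(7a+2)T(a,b)\le8a\,T(a,b)$.
\end{proof}

Merging some of the leaves gives all intermediate orders.

\begin{lem}\label{lem:Horder}
Let $k\ge3$, $2\le a<b$, $b\ge2k^2$ and $T(a,b-1)<n\le T(a,b)$. If $c\le(a-1)b^{k-2}/2$, then there is an edge-stable network on $n$ agents with diameter at most $k$ and at most $16an$ edges.
\end{lem}

\begin{thm}\label{thm:edge}
Fix $k\ge3$, and let $\kappa=c^{k-1}/n^{k-2}$. Then $\Lambda_e=\Theta(\min\{1+\kappa,\ n/c\})$ uniformly for $1\le c\le n-1$.
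\end{thm}

\begin{proof}
\emph{Lower bound.} In an edge-stable network, $x$ needs each of her edges for at least $c$ agents. She cannot need two different edges for the same agent, since a path leaves $x$ only once. So all out-degrees are at most $n/c$, and one edge gives access to at most
\[
M_{k-1}(n/c)\le k(n/c)^{k-1}=kn/\kappa
\]
agents. Each agent therefore misses at least $(n-1)/2$ others or builds at least $\kappa/(4k)$ edges. Her loss is also at least $c$, and the bound follows.

\emph{Upper bound.} The empty network gives $\Lambda_e\le n/c$. It remains to prove $\Lambda_e=O(1+\kappa)$, and we may assume that $n$ is large. Let $a=2+\lceil48^{k-1}\kappa\rceil$.

If $12a^k\ge n$, then $\kappa=\Omega(n^{1/k})$, and so $c=\Omega(n^{1-1/k})$. Thus $n/c=O(n^{1/k})=O(\kappa)$, and the empty network suffices.

Otherwise, let $b$ be the least positive integer with $T(a,b)\ge n$. Since $T(a,a)\le12a^k<n$, we have $b>a$. Also $n\le12ab^{k-1}<12b^k$, so $b\ge2k^2$ for large $n$. Moreover,
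\[
\frac{(a-1)b^{k-2}}2\ge\frac a4\Bigl(\frac n{12a}\Bigr)^{\frac{k-2}{k-1}}\ge\frac{(an^{k-2})^{1/(k-1)}}{48}\ge c.
\]
Lemma~\ref{lem:Horder} gives $\Lambda_e\le16a=O(1+\kappa)$.
\end{proof}

\begin{cor}
Fix $k\ge3$. For $n^{1-2/k}\le c\le n^{1-1/(k-1)}$, the best edge-stable network has average loss within a constant factor of the optimum, while every stable network has average loss $\Omega(n^{1/k})$ times the optimum.
\end{cor}

\section{Discussion \& Future Work}

For fixed $k\ge3$ in the directed setting, the orders of $\Lambda$, $I$ and $\Lambda_e$ are now known for all $1\le c\le n-1$. We have not determined the leading constant of $\Lambda$ when $c$ is bounded or when $c=\Theta(n^{1-2/k})$. In the latter window both terms of \eqref{eq:key} matter, and networks with several hubs might beat both of our families. The leading constant of $I$ for bounded $c$ or $c=\Theta(n^{1-1/(k-1)})$, and that of $\Lambda_e$, are also open.

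Theorem~\ref{thm:edge} describes the best fixed point of the edge dynamics. It does not say that the dynamics find that fixed point. It would also be interesting to know how many edges an agent must be allowed to change at once before the larger loss of Theorem~\ref{thm:main} becomes unavoidable. Lastly, we have not considered positive listening costs, or asymptotics in which $k$ grows with $n$.

\section{Other Related Work}

The model was introduced by Celis and Mousavifar \cite{CM0,CM}, and their flower and Kautz networks are the starting points of Section~\ref{sec:networks}. For $k=\infty$ it is the one-way flow model of Bala and Goyal \cite{BG}. There the cycle is both stable and efficient for $1\le c\le n-1$, which is why \cite{CM} obtains a price of stability of $1$.

The closest undirected model is the celebrity game of \`Alvarez, Blesa, Duch, Messegu\'e and Serna \cite{ABDMS}. With unit weights, its cost function is our loss, but an edge can be used in both directions. The center of a star then pays nothing, and the price of stability is $1$ for $k\ge2$ and $c\le n-1$. The polynomial price of stability in Theorem~\ref{thm:main} thus requires both directed edges and a finite distance. Bil\`o, Gual\`a and Proietti \cite{BGP} study an undirected game with a hard distance constraint. De la Haye, Lenzner, Schmand and Schr\"oder \cite{HLSS} study the undirected case $k=2$, and bound the price of anarchy for both Nash equilibria and the greedy equilibria of Lenzner \cite{Lenzner}. Greedy equilibria, unlike edge-stable networks, must also resist the swap of one edge.

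The ratio between the largest and smallest cost in an equilibrium was studied for undirected games by Johnson and D'Souza \cite{JD}. Laoutaris, Rajaraman, Sundaram and Teng \cite{LRST} consider a directed game in which each agent has a fixed number of edges and minimizes her sum of distances. They construct equilibria of every order from trees, and they prove that equilibria are nearly fair by comparing each agent with the best-off one. Such comparisons, and the deviation of copying another agent, are standard tools. Theorem~\ref{thm:imit} combines them with an induction over layers in order to handle degrees that the agents choose themselves.

Digraphs of small diameter and arbitrary order were derived from Kautz digraphs by Fiol and Llad\'o \cite{FL}. For $t=d$, Lemma~\ref{lem:count} is the usual ball count from the study of distance domination in Kautz digraphs; see Tian and Xu \cite{TX}. Marking is what allows that count to survive merging and the attachment of petals.

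\appendix
\section{Remaining Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:twins}]
If $y\in S_x$ and $[y]=[x]$, then $y\in S_y$, which is impossible. So there are no loops. All members of $[x]$ have the same out-neighbors, and no two of these out-neighbors are twins. Hence $y\mapsto[y]$ is a bijection from $S_x$ to the out-neighbors of $[x]$. Applying this one step at a time gives the bijection between walks.

If $[z]=\{z\}$, then a walk from $x$ ends at $z$ exactly when its image ends at $[z]$, so the two distances agree. A walk from $[x]$ to $[z]$ that avoids $[x][y]$ is the image of a walk from $x$ to $z$ of the same length that avoids $xy$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For $r\ge1$, exactly $td^{r-1}$ walks of length $r$ from a given word end at a marked word. So at most $\beta=1+tM_{k-2}(d)$ marked words lie within distance $k-1$ of that word. We have $\beta\ge td^{k-2}\ge\gamma$, and
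\[
t(d+1)d^{k-2}-(d-1)\beta=t(d+1)d^{k-2}-(d-1)-t(d^{k-1}-1)=\gamma+1.
\]
The number of marked words at distance at least $k$ from all $j$ given words is therefore at least
\[
t(d+1)d^{k-2}-j\beta=\gamma+1+(d-1-j)\beta\ge(d-j)\gamma+1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Horder}]
The out-neighbors of a leaf of $H(a,b)$ are determined by its type. Its only in-neighbor is its parent, and siblings have different types. So leaves of the same type are twins.

Call a leaf of type $(m,i)$ \emph{spare} if $i\le\lfloor b/2\rfloor$. There are $6ab^{k-2}\lfloor b/2\rfloor$ spare leaves, and they have $6\lfloor b/2\rfloor$ types. By merging spare leaves of equal type we can lower the order by any amount up to
\[
6(ab^{k-2}-1)\lfloor b/2\rfloor\ge3k^2ab^{k-2}\ge6a\sum_{j=1}^{k-1}jb^{j-1}\ge T(a,b)-T(a,b-1).
\]
In particular, we can obtain order $n$. At most half of the vertices are spare, so $T(a,b)\le2n$. By Lemmas~\ref{lem:twins} and~\ref{lem:H}, the merged network has diameter at most $k$ and at most $16an$ edges.

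At least half of the $b^{k-2}$ leaves of each tree are not spare, and these remain alone in their classes. By the same two lemmas, every edge of the merged network is needed by its tail for at least $(a-1)b^{k-2}/2\ge c$ agents. So no deletion is profitable. No addition is profitable either, since every agent already reaches everyone.
\end{proof}

\end{document}
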